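# FLAT ASYMPTOTES IN BANACH SPACES: POSSIBLE DIMENSIONS AND STRICT SEPARATION FROM LINEAR MANIFOLDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A flat asymptote of a closed convex set is a closed linear manifold which misses the set but lies at distance zero from it. In an infinite-dimensional Banach space, such a manifold has a finite dimension, a finite codimension, or the middle type $\omega$, where both are infinite. We ask which sets of types can be realized by the flat asymptotes of a single closed convex set. We prove that every set of types is realized if and only if the space is separable and reflexive. In a non-separable reflexive space, the nonempty realizable sets are exactly the intervals of types containing $\omega$. In any Banach space, a closed convex set which contains no lines and is not weakly locally compact has flat asymptotes of type $\omega$ and of every finite codimension $k\ge2$. Finally, in reflexive spaces, slice-continuity can be tested with closed hyperplanes and convex sets of dimension at most two.

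*Key words and phrases.* Flat asymptote, strict convex separation, slice-continuous set, well-positioned set, weak local compactness.

## 1. INTRODUCTION AND NOTATIONS

Ernst, Théra and Zălinescu [8] proved that the proper closed convex subsets of a reflexive Banach space which can be strictly separated from all disjoint closed convex sets are the *slice-continuous* ones. They also showed that it is enough to test two-dimensional convex sets and closed linear manifolds [8, Corollary 2], and they stressed that manifolds of every dimension are involved [8, Remark 3]. This suggests two questions:

(Q1) what can be the dimensions and codimensions of the disjoint closed linear manifolds from which a given closed convex set cannot be strictly separated?

and

(Q2) which closed linear manifolds are really needed to test slice-continuity?

We call the manifolds in (Q1) *flat asymptotes*. In an infinite-dimensional space their possible types form the chain
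$$1<2<3<\dots<\omega<\dots<3^*<2^*<1^*.$$
Here $n$ stands for dimension $n$, $k^*$ for codimension $k$, and $\omega$ for infinite dimension and infinite codimension. The set of types of the flat asymptotes of $C$ is the *spectrum* of $C$.

In $\mathbb R^d$, the study of these dimensions goes back to Klee [12]; see also Gale and Klee [9], Mirkil [13] for cones, and Soltan [16] for later work. We recall, without having been able to check the reference, that arbitrary sets of dimensions in $\mathbb R^d$ were realized by P. R. Goodey. Nothing is claimed as new in finite dimension.

Finite-dimensional examples do not settle (Q1). Once placed in an infinite-dimensional space, such a set with one flat asymptote acquires flat asymptotes of all large dimensions and codimensions. The closest infinite-dimensional results known to us are the following:

(1) a bounded closed convex set has a flat asymptote of codimension one if and only if it is not weakly compact (James [10]);

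(2) in a reflexive space, an unbounded closed convex set without half-lines has a flat asymptote of codimension one (Adly, Ernst and Théra [2]; see also [7] on non-attaining functionals);

(3) in a reflexive space, a closed convex set without lines which is not well-positioned has a flat asymptote, of unspecified type [8, Lemma 3].

The main results, Theorems 2 and 3, answer (Q1) in every infinite-dimensional reflexive space. In the separable case every set of types is the spectrum of a well-positioned convex body, and this property characterizes the separable reflexive spaces among infinite-dimensional Banach spaces. In the non-separable case the nonempty spectra are exactly the intervals containing $\omega$.

The characterization relies on Theorem 1, which holds in all Banach spaces: the spectrum of a closed convex set which contains no lines and is not weakly locally compact includes the whole interval $[\omega,2^*]$. This removes reflexivity from (3) and identifies the types. The unbounded versions of James's theorem in [5] and [14] assume attainment for an open set of functionals. Here the existence of an open set of functionals bounded above on the set is part of what has to be proved.

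The answer to (Q2) is of the opposite kind. In reflexive spaces, once two-dimensional sets have been tested, hyperplanes are enough (Theorem 4).

Section 2 establishes two restrictions on spectra. Section 3 constructs convex bodies with prescribed flat asymptotes. The main results are proved in Section 4, and Section 5 deals with dimension reduction.

Throughout, $X$ is an infinite-dimensional real Banach space with closed unit ball $\mathbb B_X$, and closed convex sets are nonempty. We write $\operatorname{gap}(S,T)=\inf\{\|x-y\|:x\in S,\ y\in T\}$. Two convex sets can be strictly separated exactly when their gap is positive. For a closed convex set $C$ we denote by $\sigma_C$ its support function, by $\mathcal B(C)=\{f\in X^*:\sigma_C(f)<\infty\}$ its barrier cone, and by
$$C^\infty=\{d\in X: C+\mathbb R_+d\subset C\}=\{d\in X: f(d)\le0\ \ \forall f\in\mathcal B(C)\}$$
its recession cone. A *convex body* is a closed convex set with nonempty interior. We use the notion of *well-positioned* set [1] in the equivalent form: there are $h\in X^*$ and $r\in\mathbb R$ with
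$$\|x\|\le h(x)+r\qquad\forall x\in C.$$

We use James's theorem: a bounded closed convex set on which every functional attains its supremum is weakly compact. We also use three facts about basic sequences [3, Section 1.5]:

- (B1) a bounded sequence without weak cluster points has a basic subsequence;
- (B2) if each $T_n$ is a set of unit vectors having $0$ in its weak closure, there is a basic sequence $(x_n)$ with $x_n\in T_n$;
- (B3) a basic sequence has no weak cluster point other than $0$.

## 2. NECESSARY CONDITIONS

### 2.1. Flat asymptotes

**Definition 1.** *A closed linear manifold $L=y+V$ is a flat asymptote of the closed convex set $C$ if $L\cap C=\emptyset$ and $\operatorname{gap}(L,C)=0$. The subspace $V$ is the direction of $L$. The spectrum $\alpha(C)$ is the set of types of the flat asymptotes of $C$.*

In a reflexive space, these are the asymptotic linear manifolds of [8, Definition 3] which are disjoint from $C$. Clearly $y+V$ is a flat asymptote if and only if
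$$y\in\overline{C+V}\setminus(C+V).$$
Moreover, a closed linear manifold lying between two flat asymptotes is again a flat asymptote.

The next lemma is a special case of Dieudonné's theorem [6].

**Lemma 1.** *Let $C$ be a well-positioned closed convex subset of a reflexive space of any dimension, and $W$ a closed subspace with $W\cap C^\infty=\{0\}$. Then $C+W$ is closed.*

*Proof of Lemma 1:* Let $z_n+v_n\to x$, with $z_n\in C$ and $v_n\in W$. If $\|z_n\|\to\infty$, a weak cluster point $d$ of $(z_n/\|z_n\|)$ belongs to $C^\infty\cap W$. It satisfies $h(d)\ge1$, where $h$ is the functional expressing well-positionedness, and this is impossible. Hence $(z_n)$ has a bounded subsequence, with a weak cluster point $z\in C$, and $x-z\in W$. $\square$

### 2.2. A restriction coming from the space

The dual $X^*$ is weak\* separable if and only if countably many functionals separate the points of $X$. Every separable space has this property, and for reflexive spaces it is equivalent to separability.

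**Proposition 1.** *If $X^*$ is not weak\* separable, every nonempty spectrum in $X$ is an interval containing $\omega$.*

*Proof of Proposition 1:* Note that $X$ is not separable. Let $L=y+V$ be a flat asymptote of $C$.

*Case 1: $V$ has codimension $k$.* Choose $l_j\in L$ with $\operatorname{dist}(l_j,C)\to0$. The closed affine hull $L_0$ of these points is a separable flat asymptote contained in $L$. Since $V$ is not separable, between $L_0$ and $L$ there are closed linear manifolds of every finite codimension $\ge k$. There is also a separable infinite-dimensional one, which has type $\omega$. Thus $[\omega,k^*]\subset\alpha(C)$.

*Case 2: $V$ has dimension $n$.* For all large $j$, the set $C\cap j\mathbb B_X$ is nonempty and has a positive gap with $L$. Hence some $f_j\in X^*$ vanishing on $V$ satisfies $\sup f_j(C\cap j\mathbb B_X)<f_j(y)$. Put $V'=\bigcap_j\ker f_j$. Then $y+V'$ contains $L$ and misses $C$, so it is a flat asymptote.

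The space $V'$ is infinite-dimensional, since otherwise the $f_j$ and finitely many further functionals would separate points. The manifolds between $L$ and $y+V'$ now show that $[n,\omega]\subset\alpha(C)$. $\square$

### 2.3. A restriction coming from the set

The following lemma combines the Baire theorem with the idea behind Phelps's theorem on weak\* support points [15].

**Lemma 2.** *Let $S\ne X$ be a closed convex set on which every $f\in\mathcal B(S)$ attains its supremum. There are $f_0\in\mathcal B(S)$, $\delta>0$ and $M\in\mathbb R$ such that $\|f_0\|>3\delta$ and, with $G:=\mathcal B(S)\cap(f_0+3\delta\mathbb B_{X^*})$:*

(a) *$\sigma_S\le M$ on $G$;*

(b) *if $\|h-f_0\|\le\delta$ and $h\notin\mathcal B(S)$, there are $f\in G$ and $w\in S^\infty$ with $f(w)=0<h(w)$;*

(c) *$f_0+\delta g\le M$ on $S$ for every $g\in\mathbb B_{X^*}$ which vanishes on $S^\infty$.*

*Proof of Lemma 2:* (a) Write $\sigma=\sigma_S$. The graph of $\sigma$ over $\mathcal B(S)\setminus\{0\}$ is the subset of the closed set $\operatorname{epi}\sigma$ defined by the open conditions $f\neq0$ and $\sigma(f)>r-1/m$, $m\ge1$. It is therefore a nonempty Baire space.

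Let $\sigma_N$ be the support function of $S\cap N\mathbb B_X$, which is $N$-Lipschitz when $N$ is large enough for this set to be nonempty. By hypothesis, the closed sets $\{(f,r):r=\sigma_N(f)\}$ cover the graph. Hence there are $f_0\in\mathcal B(S)\setminus\{0\}$, $N$ and $\eta>0$ such that
$$\|f-f_0\|\le\eta,\quad|\sigma(f)-\sigma(f_0)|\le\eta\quad\Longrightarrow\quad\sigma(f)=\sigma_N(f).$$
Choose $\delta>0$ with $3\delta<\min(\eta,\eta/N,\|f_0\|)$.

Let $f\in G$. On the segment $[f_0,f]$ the function $\sigma$ is finite, convex and lower semicontinuous, hence continuous. On this segment, $|\sigma-\sigma(f_0)|\le\eta$ implies $|\sigma-\sigma(f_0)|\le3\delta N<\eta$. So $|\sigma-\sigma(f_0)|$ never reaches $\eta$, and (a) holds with $M=\sigma(f_0)+\eta$.

(b) By (a), $G=\{\sigma\le M\}\cap(f_0+3\delta\mathbb B_{X^*})$ is convex and weak\* compact. Put $q(x)=\max_{g\in G}g(x)$. The distance $\rho\in(0,\delta]$ from $h$ to $G$ is attained at some $f_1$, and $\|f_1-f_0\|\le2\delta$.

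Let $0<t<\min(\delta,\sqrt\rho)$. Separating $G$ from the ball $h+(\rho-t^2)\mathbb B_{X^*}$ gives a unit vector $x\in X$ with
$$h(x)-q(x)>\rho-t^2.$$
Then $f_1(x)>q(x)-t^2$, so $f_1$ is a $t^2$-subgradient of $q$ at $x$. The Brøndsted–Rockafellar theorem [4] provides $w\in X$ and $f\in\partial q(w)$ with $\|w-x\|\le t$ and $\|f-f_1\|\le t$.

Thus $f\in G$ maximizes $g\mapsto g(w)$ over $G$. Since $\|f-f_0\|<3\delta$, it also maximizes this function over the convex cone $\mathcal B(S)$. Consequently $f(w)=0$ and $w\in S^\infty$. Finally,
$$h(w)=(h-f)(w)\ge\rho-t^2-(\rho+t)t,$$
which is positive for small $t$.

(c) The functional $h=f_0+\delta g$ is nonpositive on $S^\infty$. By (b) it belongs to $\mathcal B(S)$, and (a) applies. $\square$

**Lemma 3.** *Let $C$ be closed and convex, and $f\in\mathcal B(C)\setminus\{0\}$. There is a nonempty section $S=\{x\in C:f(x)=c\}$ such that:*

(a) *if a continuous sublinear function $\psi$ is bounded above on $S$, then $\psi+\beta f$ is bounded above on $C$ for some $\beta\ge0$;*

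(b) *if $S$ is weakly compact, the bounded subsets of $C$ are relatively weakly compact.*

*Proof of Lemma 3:* If $f$ is constant on $C$, take $S=C$. Otherwise choose $x^-,x^+\in C$ and $c$ with $f(x^-)<c<f(x^+)$. For $x\in C$, one of the segments $[x^\pm,x]$ meets $S$ at a point $s$. Computing the ratio with $f$, we obtain
$$x=\lambda s+(\lambda-1)(-x^\pm),\qquad1\le\lambda\le\gamma\,(\sigma_C(f)+1-f(x)),$$
with $\gamma$ independent of $x$.

In case (a), $\psi(x)$ is therefore at most a fixed nonnegative multiple of $\lambda$, which gives the claim. In case (b), $\lambda$ stays bounded when $x$ does, so $x$ stays in a weakly compact set. $\square$

**Lemma 4.** *Let $C$ be a closed convex set without lines, and assume that $2^*\notin\alpha(C)$. Then $C$ is well-positioned and its bounded subsets are relatively weakly compact. In particular, $C$ is weakly locally compact.*

*Proof of Lemma 4:* Let $S=C\cap\{f=c\}$ be a nonempty section, with $f\ne0$. Every $g\in\mathcal B(S)$ attains its supremum on $S$. Otherwise $f$ and $g$ would be linearly independent, and $\{f=c,\ g=\sigma_S(g)\}$ would be a flat asymptote of codimension two. So Lemma 2 applies to $S$. Note that $S^\infty=C^\infty\cap\ker f$, and put $U=\mathcal B(C)\cap\mathbb B_{X^*}$.

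*Step 1: for every sequence $(g_n)$ in $U$, there is $h\in X^*$ such that $h+\sup_n|g_n|$ is bounded above on $C$.*

Put
$$f=\sum_n\frac{2^{-n}}{1+|\sigma_C(g_n)|}\,g_n\in\mathcal B(C).$$
All the $g_n$ are nonpositive on $C^\infty$, so they vanish on $C^\infty\cap\ker f$. If $f=0$, this remains true when $f$ is replaced by a nonzero element of $\mathcal B(C)$, and we make this replacement.

Let $S$ be given by Lemma 3. By Lemma 2(c), the sublinear function $f_0+\delta\sup_n|g_n|$ is bounded above on $S$. Lemma 3(a) gives the claim.

*Step 2: some nonzero $f\in\mathcal B(C)$ is negative on $C^\infty\setminus\{0\}$.*

For $m\ge1$ and $g\in U$, the set
$$K_m(g)=\{h\in m\mathbb B_{X^*}:h+|g|\le m\text{ on }C\}$$
is weak\* compact. Suppose that $\bigcap_{g\in U}K_m(g)$ is empty for every $m$. Then for each $m$ some finite $U_m\subset U$ already gives an empty intersection. This contradicts Step 1, applied to $\bigcup_mU_m$.

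Hence some $h$ belongs to $K_m(g)$ for one $m$ and all $g\in U$. It follows that $h\in\mathcal B(C)$ and that $h(d)\le-|g(d)|$ for $d\in C^\infty$ and $g\in U$. Since $C$ has no lines, $U$ separates the points of $X$, so $h<0$ on $C^\infty\setminus\{0\}$. Take $f=h$ if $h\neq0$. If $h=0$, then $C^\infty=\{0\}$, and any nonzero element of $\mathcal B(C)$ will do.

*Step 3: conclusion.*

For this $f$, the section $S$ of Lemma 3 has $S^\infty=\{0\}$. By Lemma 2(c), $f_0+\delta\|\cdot\|$ is bounded above on $S$. Lemma 3(a) then gives $h\in X^*$ and $r$ with $\|x\|\le h(x)+r$ on $C$. We may assume $h\ne0$, because $h=0$ forces $C$ to be bounded.

Apply Lemma 3 again, now with $f=-h$. The section is bounded and every functional attains its supremum on it, so it is weakly compact by James's theorem. By Lemma 3(b), the bounded subsets of $C$ are relatively weakly compact. In particular, all the sets $C\cap\{h\le t\}$ are weakly compact. $\square$

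**Lemma 5.** *Let $C$ be closed and convex, and suppose that $0\in C$ has no compact neighbourhood in the weak topology of $C$. Then $C\cap E$ fails to be weakly locally compact for some closed subspace $E$ of type $\omega$.*

*Proof of Lemma 5:* In each of two cases we construct a basic sequence $(x_n)$ and take $E=\overline{\operatorname{span}}\{x_{2n}:n\ge1\}$.

*Case 1: $C\cap\mathbb B_X$ is not weakly compact.* By the Eberlein–Šmulian theorem and (B1), it contains a basic sequence $(x_n)$ without weak cluster points. Every weak neighbourhood of $0$ in $C\cap E$ contains the sequence $(tx_{2n})$ for some $t\in(0,1]$, so it is not compact.

*Case 2: $C\cap\mathbb B_X$ is weakly compact.* Then all bounded subsets of $C$ are relatively weakly compact, so every weak neighbourhood of $0$ in $C$ is unbounded. By convexity, $0$ lies in the weak closure of $\{x\in C:\|x\|=n\}$ for every $n$. By (B2), there is a basic sequence $(x_n)$ in $C$ with $\|x_n\|=n$.

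The sequence $(x_n/n)$ lies in $C\cap\mathbb B_X$, so it is weakly null by (B3). For fixed $N$ and $2n\ge N$, the points $Nx_{2n}/(2n)$ belong to $C\cap E$, have norm $N$, and tend weakly to $0$. Thus every weak neighbourhood of $0$ in $C\cap E$ is unbounded. $\square$

**Theorem 1.** *Let $C$ be a closed convex subset of a Banach space. If $C$ contains no lines and is not weakly locally compact, then $[\omega,2^*]\subset\alpha(C)$.*

*Proof of Theorem 1:* After a translation, Lemma 5 provides a subspace $E$. Let $F\supset E$ be any closed subspace. Then $C\cap F$ has no lines and is not weakly locally compact. By Lemma 4, applied in $F$, it has a flat asymptote of codimension two in $F$. This manifold is also a flat asymptote of $C$.

Taking $F=E$ gives the type $\omega$. Taking $F$ of codimension $k-2$ gives the type $k^*$, for each $k\ge2$. $\square$

**Remark 1.** No other type can be added to the conclusion. The positive cone of $\ell_2$, like every closed convex cone, has no flat asymptote of codimension one. The unit ball of $c_0$, being bounded, has none of finite dimension.

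## 3. CONVEX BODIES WITH PRESCRIBED FLAT ASYMPTOTES

In this section $X$ is separable and reflexive.

**Definition 2.** *A vector $d\in C^\infty$ is absorbing for $C$ if every half-line $x+\mathbb R_+d$ meets $C$.*

In that case $x+td\in C$ for all large $t$, and $C+\mathbb Rd=X$.

We first build a body whose only flat asymptote is a given subspace $V$. Two devices are needed. A lexicographically ordered base forces every manifold strictly containing $V$ to meet the body. A tower of parabolic constraints over this base keeps the body at a positive distance from the manifolds strictly contained in $V$. The lexicographic cone used below is a semispace in the classical sense [11].

### 3.1. The base

Fix a closed subspace $V\ne\{0\}$, a functional $a\in X^*\setminus\{0\}$ vanishing on $V$, and $u\in X$ with $a(u)=1$. Put $Qx=x-a(x)u$, and choose $\varepsilon>0$ with $2\varepsilon\|Q\|\le1$. For a closed subspace $F\subset V$, set
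$$p_F(x)=\varepsilon\operatorname{dist}(Qx,F).$$
This is a seminorm, $p_F\le\frac12\|\cdot\|$, and $|a|+p_F$ induces an equivalent norm on $X/F$. Write $p=p_V$.

By separability, there are $b_1,b_2,\dots\in X^*$ with $p=\sup_{i\ge1}|b_i|$. Put $b_0=a$. The common kernel of all the $b_i$ is $V$. Call $x$ *positive* if the first nonzero term of $(b_i(x))_{i\ge0}$ is positive. Sums of positive vectors are positive, and for $x\notin V$ one of $\pm x$ is positive.

**Lemma 6.** *There is a closed convex set $D\supset V$, with $D+V=D$, such that:*

(a) *every element of $D\setminus V$ is positive, and every positive vector has a positive multiple in $D$;*

(b) *$a\ge0$ and $p\le2a+c$ on $D$, for some constant $c$;*

(c) *$D^\infty=\{d:p(d)\le a(d)\}$, and every $d\in D^\infty\setminus V$ is absorbing for $D$.*

*Proof of Lemma 6:* We work in $X/V$, with the norm $|y|=|a(y)|+p(y)$. For $j\ge0$, the set
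$$\Lambda_j=\{y:b_i(y)=0\text{ for }i<j,\ \ |y|^2\le b_j(y)\}$$
is closed and convex, contains $0$, and lies in the unit ball. Hence
$$\Lambda=\Big\{\sum_{j\ge0}2^{-j}y_j:\ y_j\in\Lambda_j\Big\}$$
is convex and weakly compact, as a continuous image of $\prod_j\Lambda_j$.

If $y_j$ is the first nonzero term of such a sum, then $b_0,\dots,b_{j-1}$ vanish at the sum and $b_j$ is positive there. So the nonzero elements of $\Lambda$ are positive. Conversely, if $y$ is positive and $b_j(y)$ is its first nonzero coordinate, then $ty\in2^{-j}\Lambda_j\subset\Lambda$ for small $t>0$.

The function $\varphi(r)=r-\log(1+r)$ is convex, increasing and $1$-Lipschitz on $\mathbb R_+$, and $\varphi(r)\ge r/2-1$. Put
$$\Pi=\{y:\varphi(p(y))\le a(y)\}.$$
This closed convex set contains $0$. We have $a>0$ on $\Pi\setminus\{0\}$, $p\le2a+2$ on $\Pi$, and $\Pi^\infty=\{p\le a\}$. If $d\in\Pi^\infty\setminus\{0\}$, then $a(d)>0$, and for any $y$ and all large $t$,
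$$\varphi(p(y+td))\le p(y)+ta(d)-\log\big(1+p(y)+ta(d)\big)\le a(y+td).$$
Thus $d$ is absorbing for $\Pi$.

The set $\Lambda+\Pi$ is closed, contains both summands, and has recession cone $\Pi^\infty$. Its inverse image in $X$ is the required set $D$. $\square$

### 3.2. A single flat asymptote

**Proposition 2.** *Let $V$ and $a$ be as above, and $w\in V\setminus\{0\}$. There is a well-positioned convex body $Z$ such that:*

(a) *$Z^\infty$ contains $w$ and every $d$ with $\|d\|\le2a(d)$;*

(b) *every $d\in Z^\infty\setminus\mathbb R_+w$ is absorbing for $Z$;*

(c) *$V$ is the only flat asymptote of $Z$.*

*Proof of Proposition 2:* Let $I=\{0,\dots,n-1\}$ if $\dim V=n$, and $I=\{0,1,\dots\}$ otherwise. Choose linearly independent vectors $(e_m)_{m\in I}$ spanning a dense subspace of $V$, with $e_0=w$. Put
$$V_m=\operatorname{span}\{e_i:i<m\},\qquad p_m=p_{V_m}.$$
Thus $V_0=\{0\}$ and $p_0\ge p_1\ge\dots\ge p$. For $m\in I$, choose $g_m\in X^*$ with $|g_m|\le p_m$ and $g_m(e_m)>0$.

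For $j\ge0$, define
$$\ell_j=\sum_{i=0}^j(j+2)^{j+2-i}\,b_i.$$
These functionals vanish on $V$. If $b_i(x)>0$ is the first nonzero coordinate of $x$, then for $j\ge i$,
$$\ell_j(x)\ge(j+2)^{j+2-i}\Big(b_i(x)-\frac{p(x)}{j+1}\Big).$$
Hence $\ell_j(x)-j\to+\infty$ for every positive $x$. Since $\sum_{i=1}^j(j+2)^{-i}\le\frac12$, we also have
$$p(d)\le a(d)\quad\Longrightarrow\quad\ell_j(d)\ge2a(d).\tag{1}$$

Let $\mu(j)$ be the largest element of $I$ not exceeding $j$. On $D$, consider the continuous convex functions
$$\Psi_j(x)=j+\big[(p_{\mu(j)+1}(x)-a(x))^+\big]^2-g_{\mu(j)}(x)-\ell_j(x)-\sqrt{a(x)}.$$
For fixed $x$, all terms other than $j-\ell_j(x)$ are bounded in $j$. Writing $A=D\setminus V$, we obtain
$$\Psi_j(x)\to-\infty\ \ (x\in A),\qquad\Psi_j(x)\to+\infty\ \ (x\in V).\tag{2}$$
For $m\in I$, set
$$Z_m=\{x\in D:\Psi_j(x)\le0\ \ \forall j\ge m\},\qquad Z=Z_0.$$
These sets are closed and convex, $Z_m+V_m=Z_m$, and $Z_m\subset A$ by (2).

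*Step 1: $Z+V_m=Z_m$ for $m\in I$, and $Z+V=A$.*

Translation by $te_m$ leaves $\Psi_j$ unchanged when $\mu(j)>m$. It subtracts $tg_m(e_m)$ from $\Psi_j$ when $\mu(j)=m$. So $Z_m+\mathbb Re_m=Z_{m+1}$ whenever $m+1\in I$, and the first equality follows by induction.

If $I$ is infinite, (2) gives $A=\bigcup_mZ_m$. If $m$ is the last element of $I$, then $\sup_j\Psi_j(x)<\infty$ for $x\in A$, so $A=Z_m+\mathbb Re_m$. In both cases $Z+V=A$. In particular, $Z$ is nonempty.

*Step 2: if $d\in Z_m^\infty$, then either $d\in V_m+\mathbb R_+e_m$ or $d$ is absorbing for $Z_m$.*

Take $x\in Z_m$. We have $\Psi_j(x+td)\le0$ for all $t\ge0$ and $j\ge m$. Divide by $t^2$ when $j=m$, and by $t$ after discarding the square in general. Letting $t\to\infty$ gives
$$p_{m+1}(d)\le a(d),\qquad g_{\mu(j)}(d)+\ell_j(d)\ge0\quad(j\ge m).\tag{3}$$
If $a(d)=0$, then $d\in V_{m+1}$ and $g_m(d)\ge0$, which is the first alternative.

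Let $a(d)>0$, and take any $x\in X$. By Lemma 6(c), after moving $x$ in the direction $d$ we may assume that $x\in A$. From (3),
$$\Psi_j(x+td)\le\Psi_j(x)+\sqrt{a(x)}-\sqrt{a(x)+ta(d)}\qquad(j\ge m,\ t\ge0).$$
Since $\sup_j\Psi_j(x)<\infty$, it follows that $x+td\in Z_m$ for large $t$.

*Step 3: the image of $Z_m$ in $X/V_m$ is well-positioned.*

By Lemma 6(b), $|\ell_m|+\sqrt a\le c_1(1+a)$ on $D$, for some constant $c_1$. Put $s=g_m+c_1(1+a)$. On $Z_m$, the inequality $\Psi_m\le0$ gives $[(p_{m+1}-a)^+]^2\le s$. Hence, on $Z_m$,
$$s\ge0,\qquad p_{m+1}\le1+a+s,\qquad|g_m|\le s+c_1(1+a).$$
In $X/V_m$, the kernel of $g_m$ is a closed complement of the line spanned by $e_m$. Therefore $|a|+p_{m+1}+|g_m|$ is an equivalent norm on $X/V_m$. On $Z_m$ this norm is bounded by a multiple of the continuous affine function $1+a+s$, as required.

*Step 4: proof of (a) and (b).*

Steps 2 and 3 with $m=0$ give (b) and show that $Z$ is well-positioned. The translation rule of Step 1 shows that $w\in Z^\infty$.

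Suppose that $p_0(d)\le a(d)$. Then $d\in D^\infty$, and (1) gives $g_{\mu(j)}(d)+\ell_j(d)\ge a(d)\ge0$. The square in $\Psi_j$ does not increase in the direction $d$ either. So no $\Psi_j$ increases in this direction, and $d\in Z^\infty$.

The cone $\{p_0\le a\}$ contains every $d$ with $\|d\|\le2a(d)$, and has $u$ as an interior point. This proves (a) and shows that $Z$ is a convex body.

*Step 5: proof of (c).* Let $W$ be a closed subspace.

If $V\not\subset W$, there is $m\in I$ with $V_m\subset W$ and $e_m\notin W$. By Step 1, $Z+W=Z_m+W$. If $W$ contains an absorbing vector for $Z_m$, this sum is $X$. Otherwise Step 2 gives $W\cap Z_m^\infty=V_m$, and the sum is closed by Step 3 and Lemma 1 in $X/V_m$.

If $W$ strictly contains $V$, it contains a positive vector. By Lemma 6(a), it meets $A$. Thus $V\subset A+W$, and
$$Z+W=A+W=D+W.$$
If $W$ meets $D^\infty\setminus V$, this sum is $X$ by Lemma 6(c). Otherwise it is closed by Lemma 6(b) and Lemma 1 in $X/V$.

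If $W=V$, then $Z+W=A$. The closure of $A$ is $D$, and $D\setminus A=V$. So $V$ is a flat asymptote, and there is no other. $\square$

### 3.3. Several flat asymptotes

**Proposition 3.** *Let $\tau_1,\tau_2,\dots$ be a nonempty finite or infinite sequence of types. There is a well-positioned convex body whose flat asymptotes are pairwise distinct manifolds $L_1,L_2,\dots$, with $L_k$ of type $\tau_k$.*

*Proof of Proposition 3:* Choose a biorthogonal system $(v_k,v_k^*)_{k\ge0}$ with $\|v_k\|=1$. For $k\ge1$, put
$$w_k=v_0+v_k,\qquad a_k=v_0^*-v_k^*.$$
Then $a_k(w_k)=0$, while $\|w_j\|\le2=2a_k(w_j)$ for $j\ne k$.

Choose a closed subspace $V^k$ of type $\tau_k$ with $w_k\in V^k\subset\ker a_k$. These subspaces are distinct, since $w_j\notin V^k$ for $j\ne k$. Let $Z^k$ be given by Proposition 2 for $(V^k,a_k,w_k)$. After a translation and a dilation, we may assume that $k\mathbb B_X\subset Z^k$. The only flat asymptote of $Z^k$ is then a translate $L_k$ of $V^k$.

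Put $C=\bigcap_kZ^k$. This is a well-positioned convex body, and $C^\infty=\bigcap_k(Z^k)^\infty$ contains every $w_k$.

Let $d\in C^\infty\setminus\{0\}$ and $x\in X$. For $j\ge\|x\|$, the whole half-line $x+\mathbb R_+d$ lies in $Z^j$. For each of the finitely many remaining $j$, it eventually lies in $Z^j$, provided that $d\notin\mathbb R_+w_j$. It follows that
$$C+\mathbb Rw_k=Z^k+\mathbb Rw_k,\qquad\qquad C+\mathbb Rd=X\ \text{ if }\ d\in C^\infty\setminus\bigcup_k\mathbb R_+w_k.$$

Now let $W$ be a closed subspace. If $w_k\in W$, then $C+W=Z^k+W$, so $C$ and $Z^k$ have the same flat asymptotes of direction $W$. If $W$ contains no $w_k$, then either $C+W=X$, or $W\cap C^\infty=\{0\}$ and $C+W$ is closed by Lemma 1. Hence the flat asymptotes of $C$ are exactly the $L_k$. $\square$

## 4. THE MAIN RESULTS

**Theorem 2.** *For an infinite-dimensional Banach space $X$, the following statements are equivalent:*

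(a) *$X$ is separable and reflexive;*

(b) *for every set $J$ of types, some well-positioned convex body in $X$ has exactly one flat asymptote of each type in $J$, and no other flat asymptote;*

(c) *every set of types is the spectrum of a closed convex subset of $X$;*

(d) *some closed convex subset of $X$ has spectrum $\{1\}$.*

*Proof of Theorem 2:* (a) $\Rightarrow$ (b). There are countably many types, so Proposition 3 applies when $J\ne\emptyset$. For $J=\emptyset$, take $\mathbb B_X$ and use Lemma 1.

The implications (b) $\Rightarrow$ (c) $\Rightarrow$ (d) are immediate.

(d) $\Rightarrow$ (a). Let $\alpha(C)=\{1\}$, and let $L=y+\mathbb Rw$ be a flat asymptote. Suppose that $C$ contains a line of direction $d$, so that $C+\mathbb Rd=C$. The set
$$C+\operatorname{span}\{w,d\}=C+\mathbb Rw$$
is not closed. Hence $d$ and $w$ are independent and $2\in\alpha(C)$, a contradiction. So $C$ has no lines. By Lemma 4, it is a countable union of weakly compact sets.

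For $x\notin\mathbb Rw$, the plane $L+\mathbb Rx$ has zero gap with $C$ but is not a flat asymptote. It therefore meets $C$, necessarily outside $L$. This shows that $X=\operatorname{span}(C\cup\{y,w\})$, which is again a countable union of weakly compact sets. By the Baire theorem one of them has an interior point, so $X$ is reflexive.

Finally, Proposition 1 shows that $X^*$ is weak\* separable. Hence $X$ is separable. $\square$

**Theorem 3.** *Let $X$ be a non-separable reflexive Banach space. A set of types is the spectrum of a closed convex subset of $X$ if and only if it is empty or is an interval containing $\omega$.*

*Proof of Theorem 3:* Necessity is Proposition 1, and the empty set is the spectrum of a singleton.

Let $J$ be an interval containing $\omega$. Let $J_0$ consist of $\omega$, the least finite dimension occurring in $J$ if there is one, and the least finite codimension occurring in $J$ if there is one. Take a separable infinite-dimensional closed subspace $E\subset X$. By Theorem 2, some closed convex set $C\subset E$ has spectrum $J_0$ relative to $E$.

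Let $V\subset X$ be a closed subspace of finite dimension or finite codimension. Then $E+V$ is closed, so the natural map $E/(E\cap V)\to X/V$ is an isomorphism onto a closed subspace. Consequently,
$$C+V\text{ is closed}\iff C+(E\cap V)\text{ is closed}.\tag{4}$$
Passing from $V\subset X$ to $E\cap V\subset E$ increases neither the dimension nor the codimension. So (4) gives $\alpha(C)\subset J$.

Conversely, flat asymptotes in $E$ of finite dimension or of type $\omega$ keep their type in $X$. By the Hahn–Banach theorem, a closed subspace of codimension $k$ in $E$ equals $E\cap V$ for some closed $V$ of codimension $k$ in $X$. With (4), this gives $J_0\subset\alpha(C)$. Proposition 1 now yields $J\subset\alpha(C)$. $\square$

## 5. DIMENSION REDUCTION AND CONCLUDING REMARKS

The main results decide whether separation from all linear manifolds, or attainment on all of them, can be tested on fewer types.

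**Corollary 1.** *Let $X$ be an infinite-dimensional reflexive space.*

(a) *If $X$ is separable, then for each type $\tau$ some convex body can be strictly separated from every disjoint closed linear manifold except one, of type $\tau$. The distance function to this body attains its infimum on every closed linear manifold of type different from $\tau$, but not on all those of type $\tau$.*

(b) *If $X$ is not separable, a closed convex set which can be strictly separated from all disjoint closed linear manifolds of type $\omega$ can be strictly separated from every disjoint closed linear manifold.*

*Proof of Corollary 1:* Only the statement about the distance function does not follow at once from Theorems 2 and 3. The infimum of $\operatorname{dist}(\cdot,C)$ on $y+V$ is $\operatorname{dist}(y,C+V)$. If $C+V$ is closed, reflexivity provides a nearest point $c+v$, and the infimum is attained at $y-v$. On a flat asymptote, the infimum is $0$ and is not attained. $\square$

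We turn to (Q2). By [8, Lemma 1, Proposition 1 and Theorem 2], the following properties of a proper closed convex subset $C$ of a reflexive space are equivalent:

- $C$ is slice-continuous;
- $C$ can be strictly separated from every disjoint closed convex set;
- $C$ is well-positioned and each of its nonzero recession directions is absorbing.

**Theorem 4.** *For a proper closed convex subset $C$ of a reflexive Banach space, the following statements are equivalent:*

(a) *$C$ is slice-continuous;*

(b) *$C$ can be strictly separated from every disjoint closed hyperplane and from every disjoint closed convex set of dimension at most two;*

(c) *no hyperplane is a flat asymptote of $C$, and every $d\in C^\infty\setminus\{0\}$ is absorbing.*

*Proof of Theorem 4:* (a) $\Rightarrow$ (b) has just been recalled.

(b) $\Rightarrow$ (c). The assertion about hyperplanes is clear. Suppose that $d\in C^\infty\setminus\{0\}$ and that $z+\mathbb R_+d$ misses $C$. Let $P$ be the plane containing this half-line and a point of $C$. By [8, Lemma 1], the set $C\cap P$ has a boundary ray or an asymptote in $P$. By the theorem of Gale and Klee [9], some closed convex subset of $P$ is then disjoint from $C\cap P$ and has zero gap with it. This contradicts (b).

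(c) $\Rightarrow$ (a). Every $f\in\mathcal B(C)$ attains its supremum, so Lemma 2 applies to $C$. A nonzero functional which vanishes at an absorbing vector maps $C$ onto $\mathbb R$, and so does not belong to $\mathcal B(C)$. Since $0\notin G$, the conclusion of Lemma 2(b) cannot occur.

Hence $f_0+\delta\mathbb B_{X^*}\subset\mathcal B(C)$, and Lemma 2(a) gives $f_0(x)+\delta\|x\|\le M$ on $C$. Thus $C$ is well-positioned, and therefore slice-continuous. $\square$

**Remark 2.** Apply Proposition 2 with $\dim V=2$. The plane $V$ is an asymptotic linear manifold of $Z$ in the sense of [8], yet no half-line in $V$ has zero gap with $Z$. So the observation following Definition 3 in [8], that a finite-dimensional asymptotic linear manifold contains an asymptote, has to be weakened: such a manifold is *parallel* to an asymptote. The results of [8] used above do not depend on that observation.

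Finally, in a non-reflexive space no convex body is weakly locally compact. By Theorem 1, the spectrum of every convex body without lines then contains $[\omega,2^*]$. Theorem 2 shows that some sets of types are not spectra in such a space, but we have not determined the complete list of spectra there.
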